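# A Short Convergence Proof for Decentralized Primal-Dual Actor-Critic with Entropy Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the almost sure convergence of a three-timescale algorithm for safe multi-agent reinforcement learning (MARL), in which networked agents average their critics, policies and Lagrange multipliers. The analysis is reduced to two short lemmas, one for the network and one for the Markov noise. No stochastic approximation theorem is invoked. The original critic theorem is proved in full and extended to a moving policy. The original actor and dual theorems are false as printed, as counterexamples with one state show. For each of them, we prove the claimed conclusion under a necessary and sufficient condition on the limit points.

## 1 Introduction

In decentralized actor-critic methods, each agent takes a local stochastic step and then averages its parameters with those of its neighbors (Zhang et al., 2018). Anonymous (n.d.), called the *source paper* below, adds an entropy regularizer and a Lagrange multiplier for a team safety constraint. We prefix its theorem and equation numbers with S. We take its main theorem to be the convergence of this algorithm, which is stated in three parts: Theorem S3 for the critic, S4 for the actor and S5 for the dual variable.

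The original proof estimates a rescaled disagreement on each timescale. It then imports a consensus lemma, a convergence theorem for Markov noise, the Kushner–Clark lemma and multi-timescale theory. It also assumes along the way that the dual projection acts on all agents or on none. We give a proof that uses none of these imported results and drops that assumption.

**Contributions.**

- Theorem S3 is proved at full strength. The same argument shows that the critics track a moving policy (Theorem 1).
- Theorems S4 and S5 claim convergence to an asymptotically stable equilibrium. **We do not prove them as printed, because they are false** (Propositions 1 and 2). We prove consensus, describe the limit points, and characterize when the claimed convergence occurs (Theorems 2 and 3).
- Beyond basic facts on finite Markov chains, the only tools are the convergence of $L^2$-bounded martingales, the Arzelà–Ascoli theorem, and weak sequential compactness of bounded sets in $L^2$.

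The policy sharing result, Theorem S1, is not needed for convergence. It also fails as stated (Proposition 3).

**Related Work.** The closest general results are those of Bianchi et al. (2013) on gossip, and of Borkar (2006) and Karmakar & Bhatnagar (2018) on Markov noise. Lemma 1 uses the decomposition into average and disagreement found in the first of these. We replace its rescaling by a summability estimate, a familiar device in distributed optimization (Nedić, 2011).

Lemma 2 takes from Borkar the idea that weak limits of occupation measures are stationary. Karmakar and Bhatnagar develop this idea through a tracking equation, differential inclusions and chain transitive sets. We omit all three steps by passing to the limit in the recursion itself. This also removes their hypotheses of Lipschitz drifts and monotone stepsizes, which the present assumptions do not supply. Mahadevan et al. (2026) prove boundedness of two-timescale iterates as well as convergence, again for Lipschitz drifts. Here boundedness is assumed, as in the source paper.

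Several other ideas are classical. Limit paths and the excursion argument of Appendix C are due to Kushner & Clark (1978); see Benaïm (1996) for invariance of limit sets. Treating slow variables as constant coordinates is due to Borkar (1997). Inequality (11) is from Tsitsiklis & Van Roy (1997), and the barrier argument of Appendix D is a standard one-dimensional technique.

**Notations.** For $x=(x_1,\dots,x_N)$, write $\langle x\rangle=\frac1N\sum_i x_i$. Write $[v]=(v,\dots,v)$ and $\Pi=I-\mathbf 1\mathbf 1^T/N$. For a state-action pair $\zeta$, let $e(\zeta)$ be its indicator row vector.

## 2 The Constrained Markov Game

There are $N$ agents, a finite state space $\mathcal S$ and a finite joint action space $\mathcal A=\mathcal A_0^N$. The transition kernel is $P$, the initial distribution is $\rho$, and the discount factor is $\gamma\in[0,1)$. Agent $i$ observes $o_i(s)$ and receives rewards $r_{i,t+1}$ and costs $c_{i,t+1}$. Their team averages have conditional means $\bar R(\zeta_t)$ and $\bar C(\zeta_t)$, where $\zeta_t=(s_t,a_t)$. The entropy weight is $\alpha>0$ and the cost threshold is $b$.

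The agents use a common class of policies $\pi_\vartheta$, with $\vartheta$ in a compact set $\Theta_0$. For $\theta\in\Theta_0^N$, put

$$\pi_\theta(a|s)=\prod_i\pi_{\theta_i}(a_i|o_i(s)),\qquad P_\theta\big((s,a),(s',a')\big)=P(s'|s,a)\,\pi_\theta(a'|s').$$

The source paper also imposes permutation symmetry, which it calls homogeneity. Our proofs do not use it, and our counterexamples satisfy it.

## 3 The Decentralized Primal-Dual Actor-Critic Algorithm

Agent $i$ holds critics $\omega_i=(\omega_i^r,\omega_i^c)$, an actor $\theta_i$ and a multiplier $\lambda_i\in[0,\lambda_{\max}]$, with given initial values. Each of the updates (S6)–(S8) has the form

$$x_{i,t+1}=\sum_{j=1}^N w_t(i,j)\,(x_{j,t}+\beta_t y_{j,t}),\tag{1}$$

where $W_t=[w_t(i,j)]$ is a random weight matrix.

For the critic $z\in\{r,c\}$ with features $\phi^z$, the stepsize is $\beta_{\omega,t}$ and $y_{i,t}=\delta^z_{i,t}\phi^z(\zeta_t)$, where

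$$\begin{aligned}
\delta^r_{i,t}&=r_{i,t+1}-\gamma N\alpha\log\pi_{\theta_{i,t}}(a_{i,t+1}|o_i(s_{t+1}))+\big(\gamma\phi^r(\zeta_{t+1})-\phi^r(\zeta_t)\big)^T\omega^r_{i,t},\\
\delta^c_{i,t}&=c_{i,t+1}+\big(\gamma\phi^c(\zeta_{t+1})-\phi^c(\zeta_t)\big)^T\omega^c_{i,t}.
\end{aligned}$$

For the actor, the stepsize is $\beta_{\theta,t}$ and $y_{i,t}=NH_i(\theta_{i,t},\omega_{i,t},\lambda_{i,t},\zeta_t)$, where

$$H_i(\vartheta,\omega,\lambda,\zeta)=\big(\phi^r(\zeta)^T\omega^r-\alpha\log\pi_{[\vartheta]}(a|s)-\lambda\phi^c(\zeta)^T\omega^c\big)\nabla_\vartheta\log\pi_\vartheta(a_i|o_i(s)).$$

For the multiplier, the stepsize is $\beta_{\lambda,t}$ and $y_{i,t}$ is defined by

$$\lambda_{i,t}+\beta_{\lambda,t}y_{i,t}=\Gamma\big[\lambda_{i,t}+\beta_{\lambda,t}G(\theta_{i,t},\omega_{i,t})\big],\qquad G(\vartheta,\omega)=\mathbb E_{s\sim\rho,\,a\sim\pi_{[\vartheta]}}\big[\phi^c(s,a)^T\omega^c\big]-b.$$

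Here $\Gamma$ is the projection onto $[0,\lambda_{\max}]$.

Let $\mathcal F_t$ be the history at the start of iteration $t$. Given $\mathcal F_t$, the pair $\zeta_{t+1}$ has law $P_{\theta_t}(\zeta_t,\cdot)$. Let $\mathcal G_t$ contain $\mathcal F_t$ and the samples of iteration $t$, before $W_t$ is drawn. Holding a parameter *fixed* means switching off its update (1).

## 4 Convergence Analysis

The assumptions are numbered as in the source paper.

**Assumption 1.** The policy $\pi_\vartheta$ is continuously differentiable in $\vartheta$ and bounded below by a positive constant. Under every $\pi_\theta$, the state chain is irreducible.

**Assumption 2.** The matrix $W_t$ is nonnegative, $W_t\mathbf 1=\mathbf 1$ and $\mathbf 1^T\mathbb E[W_t|\mathcal G_t]=\mathbf 1^T$. For a constant $\sigma\in(0,1)$, we have $\|\mathbb E[W_t^T\Pi W_t|\mathcal G_t]\|\le\sigma^2$.

**Assumption 3.** Rewards and costs are bounded by a constant.

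**Assumption 4.** Each matrix $\Phi^z$, with rows $\phi^z(\zeta)^T$, has full column rank.

**Assumption 5.** Each stepsize sequence is positive, with $\sum_t\beta_t=\infty$, $\sum_t\beta_t^2<\infty$ and $\beta_{t+1}/\beta_t\to1$. Also $\beta_{\theta,t}=o(\beta_{\omega,t})$ and $\beta_{\lambda,t}=o(\beta_{\theta,t})$.

**Assumption 6.** Almost surely (a.s.), the critics are bounded and the actors remain in $\Theta_0$.

The source paper also assumes aperiodicity, which we do not need. It words Assumption 2 through expectations and an independence clause. The conditional, uniform form above is the one it uses in (S25) and (S29).

**Convergence of the critic.** By Assumption 1, $P_\theta$ is irreducible, so it has a unique stationary distribution $\mu_\theta>0$. Put $D_\theta=\operatorname{diag}(\mu_\theta)$ and

$$\mathcal T^r_\theta Q=\bar R+\gamma P_\theta(Q-\alpha\log\pi_\theta),\qquad \mathcal T^c_\theta Q=\bar C+\gamma P_\theta Q.$$

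**Theorem 1.** *Let Assumptions 1–6 hold and let $z\in\{r,c\}$. The equation*

$$(\Phi^z)^TD_\theta\big(\mathcal T^z_\theta[\Phi^z\omega]-\Phi^z\omega\big)=0\tag{2}$$

*has a unique solution $\omega^z_\theta$, which is continuous in $\theta$. Whether the actors are fixed or updated, $\omega^z_{i,t}-\omega^z_{\theta_t}\to0$ a.s. for every $i$.*

Appendix B contains the proof. The case of fixed $\theta$ is Theorem S3.

**Convergence of the actor.** For $\bar\lambda=(\lambda_1,\dots,\lambda_N)$, consider

$$\dot\vartheta=\sum_\zeta q_{[\vartheta]}(\zeta)\sum_iH_i(\vartheta,\omega_{[\vartheta]},\lambda_i,\zeta).\tag{3}$$

The distribution $q_\theta$ depends on how the actor samples. If it uses the trajectory, as in Section 3, then $q_\theta=\mu_\theta$. Equation (S11) has instead $q_\theta(s,a)=d_\theta(s)\pi_\theta(a|s)$, where $d_\theta$ is the discounted visitation measure. That equation arises when the actor replaces $\zeta_t$ by a fresh draw from this $q_{\theta_t}$. The distinction is well known (Nota & Thomas, 2019), and all our theorems cover both schemes.

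The right side of (3) is only continuous, so solutions need not be unique. Stability and attraction refer to all solutions from the initial points concerned.

**Theorem 2.** *Let Assumptions 1–6 hold and let $\bar\lambda$ be fixed. Then a.s.:*

1. *We have $\theta_{i,t}-\theta_{1,t}\to0$ for every $i$. Each limit point of $(\theta_{1,t})$ lies on a solution of (3) that is defined on $\mathbb R$ and consists of limit points.*
2. *The actors converge to an asymptotically stable equilibrium $\vartheta^*$ of (3) if and only if some limit point lies in the domain of attraction of $\vartheta^*$.*

Appendix C contains the proof. In particular, the conclusion of Theorem S4 holds whenever these domains of attraction cover $\Theta_0$. An attraction hypothesis is part of the theorem of Kushner & Clark (1978). It is not explicit in the version quoted by Zhang et al. (2018), on which the source paper relies.

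**Convergence of the dual variable.** The last assumption of the source paper requires "the convergent point" of the actor equation to depend continuously on the multipliers. Such a point need not exist, by Proposition 1. We therefore read its existence as part of the assumption, in the usual sense of Borkar (1997).

**Assumption 7.** For each $\lambda\in[0,\lambda_{\max}]$, equation (3) with $\bar\lambda=[\lambda]$ has an asymptotically stable equilibrium $\hat\theta_\lambda\in\Theta_0$ that attracts every solution remaining in $\Theta_0$. The map $\lambda\mapsto\hat\theta_\lambda$ is continuous.

Let $g(\lambda)=G(\hat\theta_\lambda,\omega_{[\hat\theta_\lambda]})$ be the estimated constraint violation. Equation (S12) is $\dot\lambda=g(\lambda)$, projected onto $[0,\lambda_{\max}]$. Its equilibrium set $\Lambda$ consists of the zeros of $g$, together with $0$ if $g(0)<0$ and $\lambda_{\max}$ if $g(\lambda_{\max})>0$.

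**Theorem 3.** *Let Assumptions 1–7 hold, with all parameters updated. Then a.s.:*

1. *We have $\lambda_{i,t}-\lambda_{1,t}\to0$ and $\theta_{i,t}-\hat\theta_{\lambda_{1,t}}\to0$ for every $i$.*
2. *The limit points of $(\lambda_{1,t})$ form a point or an interval contained in $\Lambda$. In particular, if $g$ vanishes on no nondegenerate interval, all multipliers converge to one $\lambda^*\in\Lambda$.*
3. *The multipliers converge to an asymptotically stable equilibrium if and only if one of their limit points is such an equilibrium.*

Appendix D contains the proof. In particular, the conclusion of Theorem S5 holds whenever all points of $\Lambda$ are asymptotically stable. The safety conclusions of the source paper need no such condition. By the description of $\Lambda$, every limit point $\lambda^*<\lambda_{\max}$ has $g(\lambda^*)\le0$, and $g(\lambda^*)<0$ forces $\lambda^*=0$.

## 5 Counterexamples

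Each example is a homogeneous game with two agents and one state. The two sampling schemes therefore give the same equation (3). The constructions are in Appendix E.

**Proposition 1.** *Theorem S4 is false. There is an instance of Assumptions 1–6 in which the actors remain in a compact set containing no equilibrium of (3).*

**Proposition 2.** *Theorem S5 is false. There is an instance of Assumptions 1–7 in which no point of $\Lambda$ is asymptotically stable.*

**Proposition 3.** *Theorem S1 is false. There is a homogeneous constrained game in which every shared policy is suboptimal.*

## 6 Conclusion

One consensus estimate and one compactness argument suffice for the critic and the actor, and a sign argument handles the multiplier. The critic theorem holds as stated. The actor and dual theorems hold under the conditions identified above. We have not decided whether the multipliers must converge when $g$ vanishes on an interval.

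## References

Anonymous. Decentralized primal-dual actor-critic with entropy regularization for safe multi-agent reinforcement learning. Manuscript, n.d.

M. Benaïm. A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization*, 34(2):437–472, 1996.

P. Bianchi, G. Fort, and W. Hachem. Performance of a distributed stochastic approximation algorithm. *IEEE Transactions on Information Theory*, 59(11), 2013. arXiv:1203.1505.

V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29(5):291–294, 1997.

V. S. Borkar. Stochastic approximation with 'controlled Markov' noise. *Systems & Control Letters*, 55(2):139–145, 2006.

P. Karmakar and S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research*, 43(1):130–151, 2018.

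J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. In *International Conference on Learning Representations*, 2022.

H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

V. Mahadevan, C. Chen, S. D. Liu, and S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172, 2026.

A. Nedić. Asynchronous broadcast-based convex optimization over a network. *IEEE Transactions on Automatic Control*, 56(6):1337–1351, 2011.

C. Nota and P. S. Thomas. Is the policy gradient a gradient? arXiv:1906.07073, 2019.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42(5):674–690, 1997.

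K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Başar. Fully decentralized multi-agent reinforcement learning with networked agents. In *International Conference on Machine Learning*, 2018. arXiv:1802.08757.

## A Two Lemmas

### A.1 Consensus

**Lemma 1.** *Consider (1) under Assumption 2, with $\sum_t\beta_t^2<\infty$. Suppose $y_t$ is $\mathcal G_t$-measurable and $\sup_t\|y_t\|<\infty$ a.s. Then a.s. there is a sequence $(\ell_t)$ such that*

$$\ell_{t+1}=\ell_t+\beta_t\langle y_t\rangle,\qquad x_{i,t}-\ell_t\to0\quad\text{for every }i.\tag{4}$$

*Proof.* Treat each coordinate separately, so that $x_t\in\mathbb R^N$. We may assume $\|y_t\|\le L$. Indeed, replacing $y_t$ by $y_t1_{\{\|y_t\|\le L\}}$ in (1) changes nothing on the event $\{\sup_t\|y_t\|\le L\}$, and a.s. this event occurs for some integer $L$.

Put $v_t=\Pi(x_t+\beta_ty_t)$. Since $W_t\mathbf 1=\mathbf 1$,

$$\Pi x_{t+1}=\Pi W_tv_t,\qquad \langle x_{t+1}\rangle=\langle x_t\rangle+\beta_t\langle y_t\rangle+\langle W_tv_t\rangle.$$

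By Assumption 2, the norms $n_t=(\mathbb E\|v_t\|^2)^{1/2}$ satisfy $n_{t+1}\le\sigma n_t+L\beta_{t+1}$. Convexity gives $n_{t+1}^2\le\sigma n_t^2+L^2\beta_{t+1}^2/(1-\sigma)$, and summing gives $\sum_t n_t^2<\infty$. Hence $v_t\to0$ and $\Pi x_t\to0$ a.s.

Next, $\mathbb E[\langle W_tv_t\rangle|\mathcal G_t]=\langle v_t\rangle=0$ and $|\langle W_tv_t\rangle|\le\|v_t\|$. The partial sums of $\sum_t\langle W_tv_t\rangle$ thus form an $L^2$-bounded martingale, which converges a.s. Take $\ell_t=\langle x_t\rangle+\sum_{k\ge t}\langle W_kv_k\rangle$. ∎

The lemma applies to all three updates, because their directions are a.s. bounded by Assumptions 1, 3 and 6. For the multiplier, note that $|y_{i,t}|\le|G(\theta_{i,t},\omega_{i,t})|$.

### A.2 Averaging

Fix a stepsize sequence $(\beta_t)$. Write $U_t\approx V_t$ if $U_t-V_t$ is the sum of an $o(\beta_t)$ term and the general term of a convergent series. Three relations hold a.s.

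First, the increments of $x_{i,t}-\ell_t$ telescope. So (4) gives

$$x_{i,t+1}-x_{i,t}\approx\begin{cases}\beta_t\langle y_t\rangle&\text{for the parameter with stepsize }\beta_t,\\ 0&\text{for a slower or fixed parameter.}\end{cases}\tag{5}$$

Second, let $M_t$ be $\mathcal F_{t+1}$-measurable with $\mathbb E[M_t|\mathcal F_t]=0$. Suppose $\|M_t\|\le B_t$, where $B_t$ is $\mathcal F_t$-measurable and $\sup_tB_t<\infty$ a.s. For each integer $L$, the partial sums of $\sum_t\beta_tM_t1_{\{B_t\le L\}}$ form an $L^2$-bounded martingale. Therefore

$$\beta_tM_t\approx0.\tag{6}$$

Third, using in turn (6), the condition $\beta_{t+1}/\beta_t\to1$ and telescoping, we get

$$\beta_te(\zeta_t)P_{\theta_t}\approx\beta_te(\zeta_{t+1})\approx\beta_{t+1}e(\zeta_{t+1})\approx\beta_te(\zeta_t).\tag{7}$$

The next lemma is deterministic and turns such relations into a differential equation. Put $\tau_t=\sum_{k<t}\beta_k$. For a sequence $(x_t)$, let $\bar x(u)=x_t$ when $\tau_t\le u<\tau_{t+1}$.

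**Lemma 2.** *Let $\beta_t>0$, $\beta_t\to0$ and $\sum_t\beta_t=\infty$. For $x$ in a compact set $X\subset\mathbb R^d$, let the vectors $F(x,\zeta)\in\mathbb R^d$ and the stochastic matrix $K_x$ be continuous in $x$. Assume that each $K_x$ has a unique stationary distribution $p_x$. Suppose $x_t\in X$ and*

$$x_{t+1}-x_t\approx\beta_tF(x_t,\zeta_t),\qquad \beta_te(\zeta_t)(K_{x_t}-I)\approx0.\tag{8}$$

*Then every sequence $t_n\to\infty$ has a subsequence along which $\bar x(\tau_{t_n}+\cdot)$ converges, uniformly on bounded intervals, to a solution $x:\mathbb R\to X$ of*

$$\dot x=\sum_\zeta p_x(\zeta)F(x,\zeta).\tag{9}$$

*Proof.* Put $x^n(u)=x_t$ and $m^n(u)=e(\zeta_t)$ when $\tau_t\le\tau_{t_n}+u<\tau_{t+1}$. Sum (8) over a time window of bounded length. Both kinds of error allowed by $\approx$ contribute $o(1)$, as do the incomplete steps at the ends. Thus, uniformly for bounded $T$ of either sign,

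$$x^n(T)-x^n(0)=\int_0^T\sum_\zeta m^n_\zeta F(x^n,\zeta)\,du+o(1),\qquad \int_0^Tm^n(K_{x^n}-I)\,du=o(1).\tag{10}$$

The first integral is Lipschitz in $T$, uniformly in $n$. By Arzelà–Ascoli and a diagonal argument, a subsequence of $x^n$ converges locally uniformly to a continuous $x$. Along a further subsequence, $m^n$ converges weakly in $L^2$ on every bounded interval. Its limit $m$ is a probability vector almost everywhere.

Each integrand in (10) is a weakly convergent factor times a uniformly convergent one, so both identities pass to the limit. The second gives $m(u)K_{x(u)}=m(u)$, and hence $m(u)=p_{x(u)}$, for almost every $u$. The first is then the integral form of (9). Its integrand is continuous, because a limit of stationary distributions is stationary and uniqueness then makes $p_x$ continuous in $x$. ∎

We call these solutions *limit paths*. Every limit point of $(x_t)$ is the value at time $0$ of a limit path, and every value of a limit path is a limit point.

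## B Proof of Theorem 1

Fix $z$ and drop it from the notation.

**The limit equation.** The left side of (2) is affine in $\omega$, with linear part $A_\theta=\Phi^TD_\theta(\gamma P_\theta-I)\Phi$. By Jensen's inequality and stationarity, $P_\theta$ does not increase the $L^2(\mu_\theta)$ norm. Cauchy–Schwarz and Assumption 4 then give

$$\omega^TA_\theta\,\omega\le-(1-\gamma)\|\Phi\omega\|^2_{L^2(\mu_\theta)}\le-c_\theta\|\omega\|^2\tag{11}$$

for some $c_\theta>0$. So (2) has a unique solution $\omega_\theta$. It is continuous in $\theta$ because the coefficients of (2) are.

**Convergence analysis.** Put $f(\omega,\theta,\zeta)=(\mathcal T_\theta[\Phi\omega]-\Phi\omega)(\zeta)\,\phi(\zeta)$. The local terms $N\alpha\log\pi_{\theta_i}$ average to $\alpha\log\pi_\theta$, so

$$\mathbb E[\langle y_t\rangle|\mathcal F_t]=f(\langle\omega_t\rangle,\theta_t,\zeta_t).$$

Also $\|\langle y_t\rangle\|\le C(1+\|\langle\omega_t\rangle\|)$ for a constant $C$, and $\langle\omega_t\rangle-\omega_{i,t}\to0$ by Lemma 1. With $\beta_t=\beta_{\omega,t}$, relations (5) and (6) give

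$$\omega_{i,t+1}-\omega_{i,t}\approx\beta_tf(\omega_{i,t},\theta_t,\zeta_t),\qquad\theta_{t+1}-\theta_t\approx0.$$

By (7), Lemma 2 applies to $x_t=(\omega_{i,t},\theta_t)$ with $K_x=P_\theta$. On any limit path, $\theta$ is constant and $\dot\omega=A_\theta(\omega-\omega_\theta)$. The path is bounded on $\mathbb R$, so (11) yields

$$\|\omega(0)-\omega_\theta\|\le \exp(-c_\theta T)\,\|\omega(-T)-\omega_\theta\|\longrightarrow0\qquad(T\to\infty).$$

Every limit point of the bounded sequence $(\omega_{i,t},\theta_t)$ therefore has the form $(\omega_\theta,\theta)$. The theorem follows from the continuity of $\omega_\theta$. ∎

## C Proof of Theorem 2

Write $\vartheta_t=\theta_{1,t}$ and $\beta_t=\beta_{\theta,t}$.

**Consensus and limit paths.** In this step the multipliers may be fixed or updated. Lemma 1 gives $\theta_t-[\vartheta_t]\to0$. Theorem 1 then gives $\omega_{i,t}-\omega_{[\vartheta_t]}\to0$. By (5) and uniform continuity on compact sets,

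$$\vartheta_{t+1}-\vartheta_t\approx\beta_t\sum_iH_i(\vartheta_t,\omega_{[\vartheta_t]},\lambda_{i,t},\zeta_t),\qquad\bar\lambda_{t+1}-\bar\lambda_t\approx0.$$

This is the first relation in (8) for $x_t=(\vartheta_t,\bar\lambda_t)$. The second holds under either sampling scheme.

- For trajectory sampling, take $K_x=P_{[\vartheta]}$ and use (7) with $P_{\theta_t}-P_{[\vartheta_t]}\to0$.
- For fresh draws $\zeta'_t$ in place of $\zeta_t$, let every row of $K_x$ be $q_{[\vartheta]}$, which is continuous in $\vartheta$. Then $\beta_te(\zeta'_t)(K_{x_t}-I)\approx\beta_t(q_{\theta_t}-e(\zeta'_t))\approx0$ by (6).

By Lemma 2, on every limit path $\bar\lambda$ is constant and $\vartheta$ solves (3). This proves part 1.

**Convergence analysis.** Necessity in part 2 is immediate. For sufficiency, suppose some limit point is attracted to $\vartheta^*$. The set of limit points is closed, so by part 1 it contains $\vartheta^*$.

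Fix $\varepsilon>0$. Choose a closed ball $B$ about $\vartheta^*$, of radius less than $\varepsilon/2$, such that solutions starting in $B$ stay within $\varepsilon/2$ of $\vartheta^*$ and converge to it. Suppose $\|\vartheta_{k_n}-\vartheta^*\|\ge\varepsilon$ along a sequence $k_n\to\infty$. Let $t_n$ be the last visit to $B$ before $k_n$. Then $t_n\to\infty$, since $B$ is visited infinitely often.

A limit path along $(t_n)$ starts in $B$. It stays within $\varepsilon/2$ of $\vartheta^*$ and lies in the interior of $B$ at some time $T>0$. By uniform convergence on $[0,T]$, for large $n$ in the subsequence the iterates visit $B$ again after $t_n$, before reaching distance $\varepsilon$. This contradicts the choice of $t_n$. Hence $\vartheta_t\to\vartheta^*$. ∎

## D Proof of Theorem 3

**Consensus and tracking.** Lemma 1 gives consensus of the multipliers. By the first step of Appendix C, each limit point of $(\vartheta_t,\bar\lambda_t)$ has the form $(\vartheta(0),[\lambda])$, where $\vartheta:\mathbb R\to\Theta_0$ solves (3) with $\bar\lambda=[\lambda]$.

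By Arzelà–Ascoli, a subsequence of the shifts $\vartheta(\cdot-n)$ converges locally uniformly to a solution in $\Theta_0$. That solution tends to $\hat\theta_\lambda$ by Assumption 7. So $\vartheta$ comes arbitrarily close to $\hat\theta_\lambda$ at negative times, and stability forces $\vartheta(0)=\hat\theta_\lambda$. Continuity of $\hat\theta_\lambda$ now gives part 1. With Theorem 1, it follows that

$$G(\theta_{i,t},\omega_{i,t})=g(\lambda_{1,t})+o(1)\quad\text{for every }i,\tag{12}$$

and that $g$ is continuous.

**Convergence analysis.** Let $(\ell_t)$ be the sequence (4) for the multipliers. It has the same limit points as $(\lambda_{1,t})$. It is bounded and its increments tend to zero, so these points form a point or an interval.

Take $p\in[0,\lambda_{\max}]\setminus\Lambda$. Either $g(p)>0$ and $p<\lambda_{\max}$, or $g(p)<0$ and $p>0$. The two cases are symmetric, so consider the first. Choose $c,\varepsilon>0$ such that $p+3\varepsilon<\lambda_{\max}$ and $g\ge2c$ within distance $3\varepsilon$ of $p$.

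Let $t$ be large and $|\ell_t-p|\le2\varepsilon$. By (4) and (12), every agent then has $G(\theta_{i,t},\omega_{i,t})\ge c$, and no projection is active. Thus, for all large $t$,

$$|\ell_{t+1}-\ell_t|<\varepsilon,\qquad\text{and}\qquad|\ell_t-p|\le2\varepsilon\ \Longrightarrow\ \ell_{t+1}\ge\ell_t+c\beta_{\lambda,t}.$$

If $\ell_t$ lies in $[p-\varepsilon,p+\varepsilon]$ at such a time, it rises above $p+2\varepsilon$, because $\sum_t\beta_{\lambda,t}=\infty$. From then on it stays above $p+\varepsilon$: it moves up from $(p+\varepsilon,p+2\varepsilon]$, and its steps are too short to jump over that interval. So $p$ is not a limit point, which proves part 2.

An asymptotically stable equilibrium is isolated in $\Lambda$. If it is a limit point, part 2 shows that it is the only one. The converse is immediate, and part 3 follows. ∎

## E Proofs of Propositions 1–3

Take $N=2$, one state, one observation, $\gamma=0$ and $W_t=\mathbf 1\mathbf 1^T/2$. Rewards and costs are deterministic. Such a game is homogeneous whenever swapping the two actions swaps the agents' rewards and costs, which is the case below. Use

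$$\beta_{\omega,t}=(t+1)^{-2/3},\qquad\beta_{\theta,t}=\eta(t+1)^{-3/4},\qquad\beta_{\lambda,t}=(t+1)^{-1},$$

with $\eta>0$, and start the critics at zero.

**Proof of Proposition 1.** Agent $i$ chooses $(U_i,V_i)\in\{-1,1\}^2$, and its reward and cost both equal $U_iV_i$. Take $\phi^r=U_1$, $\phi^c=V_1$ and $\bar\lambda=(1,1)$. Let $\Theta_0=\{\vartheta\in\mathbb R^2:1\le\|\vartheta\|\le2\}$, and let $\chi$ be the polar angle of $\vartheta$. Under $\pi_\vartheta$, the two signs are independent, with means $u=\frac12\cos\chi$ and $v=\frac12\sin\chi$. Assumptions 1–5 hold.

Equation (2) gives

$$\omega^r_{[\vartheta]}=\mathbb E[U_1\bar R]=\tfrac12v(1+u^2),\qquad\omega^c_{[\vartheta]}=\mathbb E[V_1\bar C]=\tfrac12u(1+v^2).$$

Let $S(\chi)$ be the entropy of $\pi_{[\vartheta]}$, a smooth periodic function. The right side of (3) equals

$$\omega^r_{[\vartheta]}\nabla u-\omega^c_{[\vartheta]}\nabla v+\alpha\nabla S=\Big(-\tfrac18-u^2v^2+\alpha S'(\chi)\Big)\nabla\chi.$$

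It has no zero in $\Theta_0$ when $\alpha\max|S'|<1/8$.

It remains to check Assumption 6. Start both actors at $(1,0)$, so that the agents always agree. Each critic update is a convex combination of the old value and a number in $[-1,1]$, so the critics stay in $[-1,1]$. On $\Theta_0$, the actor increment then has norm at most $C\beta_{\theta,t}$, with $C$ independent of $\eta$. The increment is orthogonal to $\vartheta_t$, because the policy depends only on the angle. Hence

$$\|\vartheta_t\|^2\le\|\vartheta_{t+1}\|^2\le\|\vartheta_t\|^2+C^2\beta_{\theta,t}^2.$$

Choose $\eta$ with $C^2\sum_t\beta_{\theta,t}^2\le3$. By induction, $\vartheta_t\in\Theta_0$ for all $t$. Extending the policy class smoothly to a larger convex parameter set would not change these iterates. ∎

**Proof of Proposition 2.** Take binary actions, zero rewards and costs, $b=0$ and $\phi^r=\phi^c=1$. The critics remain zero. Let $\pi_\vartheta(1)=\frac34+\frac18\vartheta^2$ on $\Theta_0=[-1,1]$, and start the actors at $0$. The score vanishes there, so they never move.

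For every $\bar\lambda$, equation (3) reads

$$\dot\vartheta=-\frac{\alpha\vartheta}{2}\log\frac{\pi_\vartheta(1)}{\pi_\vartheta(0)}.$$

The logarithm is at least $\log3$, so Assumptions 1–7 hold with $\hat\theta_\lambda=0$. But $g\equiv0$. Every multiplier is therefore an equilibrium, and none is asymptotically stable. ∎

**Proof of Proposition 3.** We use a game of the kind studied by Kuba et al. (2022). Take binary actions, zero costs, $b=0$ and $\alpha=1/4$. Both agents receive reward $1$ if their actions differ, and $0$ otherwise. Every policy is feasible, and the deterministic joint action $(0,1)$ has regularized value $1$. A shared policy that plays $1$ with probability $p$ has value at most

$$2p(1-p)+\alpha\log4\le\tfrac12+\tfrac12\log2<1.\qquad∎$$
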